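# Minimax-Optimal Federated Reinforcement Learning in Linear MDPs with a Nearly Horizon-Free Number of Communication Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated least-squares value iteration (Liang, Zhang and Xue, 2026) learns a linear Markov decision process without pooling trajectories. Each of its synchronizations walks backward through the horizon, so its guarantee is $\widetilde{\mathcal O}(MdH+dH^2)$ sequential exchanges with the server, for $M$ agents, feature dimension $d$ and horizon $H$. We determine, up to logarithmic factors, how many exchanges are needed. In the same model, with arbitrary initial states and $T$ episodes per agent, we give a polynomial-time algorithm that uses $\widetilde{\mathcal O}(d)$ exchanges and messages of size polylogarithmic in $T$. Its regret is $\widetilde{\mathcal O}(d\sqrt{H^3MT})$ plus a lower-order term, which is minimax optimal even for a centralized learner. If the initial-state distributions span a space of dimension $\kappa<d$, then $\widetilde{\mathcal O}(\kappa)$ exchanges suffice. In particular, polylogarithmically many suffice for i.i.d. initial states. A lower bound shows that $\Omega(\kappa)$ exchanges are necessary, even with unlimited messages and event-triggered communication.

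## 1 Introduction

In federated reinforcement learning, several agents explore copies of one environment and cooperate through a server while their trajectories stay local. Communication has two costs: the volume of the messages, and the number of times everyone must stop, upload and wait for a reply. We call one such trip an *exchange*. Compression does not reduce the second cost.

Liang et al. (2026) recently made the volume logarithmic in $T$ for linear MDPs. Their algorithm, Fed-LSVI, has regret $\widetilde{\mathcal O}(\sqrt{d^3H^4MT})$. It synchronizes $\widetilde{\mathcal O}(Md+dH)$ times, and each synchronization takes $H$ consecutive exchanges, because the regression labels at step $h$ depend on the server's answer at step $h+1$. They point out that uploading all steps at once would make the labels stale and might ruin the regret bound. This leads to the question:

*How many exchanges does it take for $M$ agents to learn a linear MDP as well as if they had pooled their data?*

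Two obstacles suggest that the answer is polynomial in $H$. First, planning is sequential. The server holds no model, and an exchange evaluates Bellman backups only for functions chosen beforehand. Second, exploration is sequential. There are $dH$ directions to explore, they may be discovered one at a time, and determinant-based triggers pay for each of them. We overcome both obstacles.

**Algorithm Design.** Our algorithm, Fed-LPVI (local-planning value iteration), pools data only to back up one stale *reference function*, at all steps simultaneously. Each agent corrects the staleness with its own data. It also explores with a *multi-scale bonus*, which hedges over how many other agents are collecting similar data.

**Regret Guarantees.** Fed-LPVI attains the minimax rate $\widetilde{\mathcal O}(d\sqrt{H^3MT})$ (Theorem 1). This improves on Fed-LSVI by a factor $\sqrt{dH}$.

**Communication Cost.** The optimal number of exchanges is $\widetilde\Theta(\kappa)$, where $\kappa\le d$ is the rank of the initial-state process (Theorems 2 and 3). The horizon and the number of agents enter only through logarithms.

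| Algorithm | Initial states | Leading regret | Exchanges | Scalars sent |
|---|---|---|---|---|
| Fed-LSVI | arbitrary | $\sqrt{d^3H^4MT}$ | $MdH+dH^2$ | $M^2d^3H+Md^3H^2$ |
| Fed-LPVI | arbitrary | $d\sqrt{H^3MT}$ | $d$ | $Md^4H^2$ |
| Fed-LPVI | i.i.d. | $d\sqrt{H^3MT}$ | $1$ | $Md^3H^2$ |

*All entries omit logarithmic factors.*

## 2 Related Work

**Near-Optimal Reinforcement Learning.** Jin et al. (2020) introduced LSVI-UCB for linear MDPs. He et al. (2023) and Agarwal et al. (2023) matched the lower bound of Zhou et al. (2021). We borrow their variance weights, monotone value estimates and decomposition of the error around $V^\star$. Weighting samples by inverse uncertainty comes from He et al. (2022), Zhou and Gu (2022) and Zhao et al. (2023). Reference functions were used for variance reduction by Sidford et al. (2018) and Zhang et al. (2020).

**Low-Switching and Batched Reinforcement Learning.** Gao et al. (2021) show that linear MDPs require $\widetilde\Theta(dH)$ switches of a deterministic policy. Zhang et al. (2022) show that $\widetilde\Omega(H)$ batches are necessary for square-root regret, even in tabular MDPs. These bounds do not apply here, since an agent can change its policy without communicating.

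**Collaborative Bandits.** Hillel et al. (2013) and Tao et al. (2019) showed that local adaptivity saves rounds in best-arm identification. Karpov and Zhang (2024) proved trade-offs between rounds and regret.

**Multi-Agent and Federated Reinforcement Learning.** Dubey and Pentland (2021) and Min et al. (2023) treat linear MDPs by sharing trajectories, and their round bounds grow with $dH$. For tabular Q-learning with intermittent averaging, Salgia and Chi (2024) show that any speedup needs a number of rounds nearly linear in the effective horizon. Our algorithm lies outside that class. The closest work is Liang et al. (2026), from which we take the model and the local relabeling of stored transitions. Our combination of a pooled estimate with a local correction parallels the surrogate losses of Shamir et al. (2014) and Jordan et al. (2019).

## 3 Preliminaries

**Linear Markov Decision Processes.** The state space is $\mathcal X$, the action set $\mathcal A$ is finite, and $z=(x,a)$. A known feature map satisfies $\|\phi(z)\|_2\le1$. For $h\in[H]$,
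$$r_h(z)=\langle\phi(z),\theta_h\rangle\in[0,1],\qquad \mathbb P_h(\cdot\mid z)=\langle\phi(z),\mu_h(\cdot)\rangle ,$$
where $\theta_h$ and $\mu_h$ are unknown. We use the usual normalization $\|\theta_h\|_2\le\sqrt d$ and $\|\int f\,\mathrm d\mu_h\|_2\le\sqrt d\|f\|_\infty$. Rewards are deterministic, as in Liang et al. (2026).

We write $\mathbb P_hf(z)$ and $\mathbb V_hf(z)$ for the mean and variance of $f$ at the next state. The value functions $V_h^\pi$ and $V_h^\star$ are defined as usual. All value functions vanish at step $H+1$.

**Federated Reinforcement Learning.** The $M$ agents play episodes $t=1,\dots,T$ in lockstep. Before episode $t$, an adversary who sees the whole history picks distributions $\rho^{1,t},\dots,\rho^{M,t}$ from a family $\mathcal R$. Agent $m$ starts at $x_1^{m,t}\sim\rho^{m,t}$ and follows its policy $\pi^{m,t}$. Given the past and these choices, the $M$ trajectories are independent. The regret is
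$$\mathrm{Regret}(T)=\sum_{t=1}^T\sum_{m=1}^M\big(V_1^\star-V_1^{\pi^{m,t}}\big)(x_1^{m,t}).$$

**Definition 1 (Rank).** The initial states have *rank at most* $\kappa\in[d]$ if $\min\{d,\dim\operatorname{span}\mathcal R\}\le\kappa$.

The choice $\kappa=d$ is no assumption at all, and covers the arbitrary initial states of Liang et al. (2026). I.i.d. initial states have rank one. Arbitrarily changing mixtures of $\kappa$ populations have rank at most $\kappa$. The learner knows $\kappa$, but neither $\mathcal R$ nor the adversary's choices.

**Communication.** Between episodes, any party may request an exchange. In an exchange, the agents simultaneously send messages to the server, and the server replies. If nobody makes a request, the parties learn only that fact.

## 4 Algorithm Design

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $c_0$. The parameters are
$$\begin{gathered}
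\iota=\lceil c_0\log(2dHMT/\delta)\rceil,\quad L=dH/\kappa,\quad J=\lceil\log_2(2L)\rceil,\quad N_j=2^{j-J}M\ \ (0\le j\le J),\\
\beta=\sqrt d\,\iota,\quad \gamma=20\beta,\quad B=2\gamma JH^2,\quad D=d^3H\iota^3,\\
\nu=\sqrt{HMT/d}+Md^{11/2}H^4\iota^{11},\quad \tau=\nu L/M,\quad R=\gamma J\tau .
\end{gathered}$$
Set $h_0=1$ if $\kappa<d$, and $h_0=2$ if $\kappa=d$.

**Global Coordination.** Time is divided into *rounds*, separated by synchronizations of two exchanges each. During a round, everyone holds the same reference $U=(U_h)$, matrices $\Sigma_h$ and vectors $w_h,w_h'$. These define a width and a variance proxy,
$$b_h(z)=\|\phi(z)\|_{\Sigma_h^{-1}},\qquad \sigma_h^2(z)=1+\Big[\phi(z)^\top w_h'-\big(\Pi_{[0,H]}(\phi(z)^\top w_h)\big)^2\Big]_++\nu b_h(z), \tag{1}$$
where $\Pi_{[0,H]}$ denotes clipping. An agent stores each transition $(z,r,x')$ together with the value of $\sigma_h^2(z)$ at the time of collection.

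> **Algorithm 1 (Central server).**
> Initialize $U_h\equiv H-h+1$, $\Sigma_h=I/H^2$ and $w_h=w_h'=0$. After episode $t<T$, end the round if some agent has signaled or $\lceil T/\kappa\rceil$ divides $t$. In that case:
>
> 1. *First exchange.* Announce the end of the round. If some signal is an alarm, forward the value function $V$ attached to one alarm. Everyone then sets $U_h\leftarrow\min\{U_h,V_h\}$ for all $h$.
> 2. *Second exchange.* For all $h$ at once, each agent uploads the sums of $\sigma^{-2}\phi\phi^\top$, $\sigma^{-2}\phi\,U_{h+1}(x')$ and $\sigma^{-2}\phi\,U_{h+1}(x')^2$ over all its stored step-$h$ transitions. Add them over agents and broadcast
> $$\Sigma_h=\frac I{H^2}+\sum\frac{\phi\phi^\top}{\sigma^2},\quad w_h=\Sigma_h^{-1}\sum\frac{\phi\,U_{h+1}(x')}{\sigma^2},\quad w_h'=\Sigma_h^{-1}\sum\frac{\phi\,U_{h+1}(x')^2}{\sigma^2}.$$

**Multi-Scale Exploration.** For a tuple $S=(S_h)$ of positive semidefinite matrices, define
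$$u_h[S](z)=\gamma\sum_{j=1}^J\|\phi(z)\|_{(\Sigma_h+N_jS_h)^{-1}}\quad(h\ge h_0),\qquad u_h[S]=0\quad(h<h_0). \tag{2}$$
An agent uses the Gram matrices of its recent data as $S$. The $j$-th term is the uncertainty that would remain if $N_j$ agents had collected the same data.

**Local Planning.** Each agent cuts its share of a round into *segments*. Let $i$ range over the earlier episodes of the current segment. To *plan*, the agent computes, for $h=H,\dots,1$,
$$\begin{gathered}
f=V_{h+1}-U_{h+1},\qquad v_h=\Lambda_h^{-1}\sum_i\omega_h^i\phi(z_h^i)\big(r_h^i+f(x_{h+1}^i)\big),\qquad \alpha_h=\Big(D\sum_if(x_{h+1}^i)^2\Big)^{1/2}+DB,\\
Q_h\leftarrow\min\Big\{Q_h,\ \big[\phi^\top w_h+\beta b_h+\phi^\top v_h+\alpha_h\|\phi\|_{\Lambda_h^{-1}}+u_h[S]\big]_+\Big\},\qquad V_h=\max_aQ_h(\cdot,a).
\end{gathered} \tag{3}$$
The first two terms in the bracket bound $\mathbb P_hU_{h+1}$ using pooled data. The next two bound $r_h+\mathbb P_h(V_{h+1}-U_{h+1})$ using local data. The local radius $\alpha_h$ scales with the size of $V-U$, which is why one agent's data is enough.

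> **Algorithm 2 (Agent $m$).**
> Every round begins with a new segment. A new segment has $S_h=0$, $\Lambda_h=I$, $Q_h\equiv(H-h+1)B/H$ and counters $\mathfrak m=\mathfrak a=0$. In each episode:
>
> 1. Plan by (3) if the segment is new. Also plan if, since the last planning, some $\det\Lambda_h$ has more than doubled or $\mathfrak m$ has grown by more than $\nu/(M\iota)$.
> 2. Act greedily with respect to $Q$. For each $h$, with $\phi=\phi(z_h)$, set
> $$\omega_h=1/\max\{\|\phi\|_{\Lambda_h^{-1}},1/T\},\quad \Lambda_h\leftarrow\Lambda_h+\omega_h\phi\phi^\top,\quad S_h\leftarrow S_h+\phi\phi^\top/\sigma_h^2(z_h).$$
> 3. Add $\sum_hb_h(z_h)$ to $\mathfrak m$, and add $[U_{h_0}-V_{h_0}]_+(x_{h_0})$ to $\mathfrak a$.
> 4. If $\mathfrak a\ge R$, signal an *alarm* and attach the parameters of $V$.
> 5. If $\mathfrak m\ge\tau$, the segment is *complete*. Signal with probability $1/(8M)$ and start a new segment.

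An alarm reports that the reference is too loose. The random signal ends a round after about $M$ segments have been completed, however unevenly they are spread over the agents.

## 5 Theoretical Guarantees

### 5.1 Regret

**Theorem 1.** *Suppose the initial states have rank at most $\kappa$. With probability at least $1-\delta$, Fed-LPVI satisfies*
$$\mathrm{Regret}(T)\le\widetilde{\mathcal O}\Big(d\sqrt{H^3MT}+Md^7H^5\Big).$$

A single learner with $MT$ episodes can simulate any federated protocol. Zhou et al. (2021) prove that such a learner has worst-case regret $\Omega(d\sqrt{H^3MT})$ when $d\ge4$, $H\ge3$ and $MT$ is large. The leading term is therefore optimal up to logarithms.

### 5.2 Communication Cost

**Theorem 2.** *On the same event, Fed-LPVI uses*
$$\mathcal O\big(\kappa\,\log^3(2dH/\kappa)\,\log(2dHMT/\delta)\big)$$
*exchanges and transmits $\widetilde{\mathcal O}(\kappa Md^3H^2)$ scalars. Its running time is polynomial in $d,H,M,T,|\mathcal A|$ and $\log(1/\delta)$.*

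Both theorems are proved in Appendix C. The main idea is that the adversary influences steps $h\ge h_0$ only through the law of $x_{h_0}$, which lies in a $\kappa$-dimensional space. Under such laws, the mean of a decreasing sequence of positive functions can drop noticeably only $\widetilde{\mathcal O}(\kappa)$ times (Lemma B.4). We show that a typical round either causes such a drop in the value of further exploration, or uses up part of a log-determinant budget. That budget starts at $\widetilde{\mathcal O}(\kappa)$ and is replenished only by the drops.

### 5.3 Lower Bound

**Theorem 3.** *Let $1\le\kappa\le d-3$, $H\ge2$ and $T\ge\kappa^2$. There is a family of linear MDPs, with a common feature map and initial states of rank $\kappa$, such that the following holds. Any protocol that uses at most $\kappa/2$ exchanges in expectation on every member has, on some member,*
$$\mathbb E\,\mathrm{Regret}(T)\ge c\,HM\sqrt{\kappa T/\log(2M)},$$
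*where $c>0$ is an absolute constant. Messages may be of any length.*

The proof is in Appendix D. With so few exchanges, the regret is nearly linear in $M$, as it is without cooperation. Hence $\widetilde\Theta(\kappa)$ exchanges are necessary and sufficient for the centralized rate, once $M\gg d^2H/\kappa$ and the first term of Theorem 1 dominates.

## 6 Conclusion

Up to logarithms, the number of exchanges needed for optimal federated learning of a linear MDP equals the rank of the initial-state process. This rank is at most $d$, whatever the horizon, and stepwise backward synchronization is unnecessary.

The result has some limits. It covers the homogeneous model only, and we have not optimized the logarithms or the additive term. For arbitrary initial states, our bound on message volume can exceed that of Fed-LSVI by a factor $\widetilde{\mathcal O}(d)$. Messages consist of Gram matrices and regression parameters, but we claim no formal privacy guarantee.

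## A Auxiliary Notation

**Constants.** The letter $C$ denotes absolute constants that do not depend on $c_0$. We take $c_0$ so large that $C\log(2dHMT\iota/\delta)\le\iota$, and hence $CJ\le\iota$, for every such constant below. The parameters satisfy
$$d^2H^2\iota^2DB\le R/\iota^2,\qquad \nu\tau\ge H^2T/\kappa,\qquad \tau\ge H^3\iota,\qquad \nu\ge\max\{MH,4H\beta\}. \tag{4}$$

**Rounds and segments.** We write $\Sigma^k$ and $U^k$ for the quantities used in round $k$. For the last round, $\Sigma^{k+1}$ and $U^{k+1}$ are what a further synchronization would produce.

Inside a segment, $t$ indexes its episodes. The symbols $Q^t,V^t,\pi^t$ denote the functions and policy used in episode $t$, and $S^t,\Lambda^t$ are the matrices at its start. The last planning time up to $t$ is $t'$, and $S$ is the value of $S^t$ after the segment's last episode. Note that $0\le V_h^{t+1}\le V_h^t\le B$.

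Since $b_h\le H$ and $\sigma_h^2\ge\nu b_h$, every segment satisfies
$$\sum_{t,h}b_h(z_h^t)\le2\tau,\qquad \sum_h\operatorname{tr}(\Sigma_h^{-1}S_h)\le\frac{2\tau}\nu=\frac{2L}M. \tag{5}$$
Also $u_h[\cdot]\le\gamma Jb_h\le B/H-1$.

Let $\mathbb E_t$ denote expectation given the history before episode $t$ and the adversary's choice for that episode. The *measure of the segment* is
$$\lambda(f)=\sum_t\mathbb E_tf(x_{h_0}^t).$$
**All segment measures lie in one space of dimension at most $\kappa$.** This space is $\operatorname{span}\mathcal R$ if $h_0=1$, and the span of the $d$ coordinates of $\mu_1$ if $h_0=2$.

Define the Bellman surplus and its expected total by
$$\zeta_h^t=Q_h^t-r_h-\mathbb P_hV_{h+1}^t,\qquad g_t=\mathbb E_t\sum_h\zeta_h^t(z_h^t),\qquad G=\sum_tg_t .$$

**Validity.** Call $F=(F_h)$ a *supersolution* if $F_h(x)\ge(r_h+\mathbb P_hF_{h+1})(x,a)$ for all $x,a,h$. Supersolutions dominate $V^\star$ and are closed under pointwise minima. A round is *valid* if $U$ is a supersolution and, for all $h$,
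$$|\phi^\top w_h-\mathbb P_hU_{h+1}|\le\beta b_h,\qquad|\phi^\top w_h'-\mathbb P_h(U_{h+1}^2)|\le2H\beta b_h . \tag{6}$$
In a valid round, the variance estimate in (1) has error at most $4H\beta b_h\le\nu b_h$. Hence
$$\mathbb V_hU_{h+1}\le\sigma_h^2\le1+\mathbb V_hU_{h+1}+2\nu b_h. \tag{7}$$

## B Auxiliary Lemmas

We use the elliptical potential lemma (Abbasi-Yadkori et al., 2011): if $A_{i+1}=A_i+y_iy_i^\top$ and $A_1\succ0$, then $\sum_{i\le n}\min\{1,\|y_i\|^2_{A_i^{-1}}\}\le2\log(\det A_{n+1}/\det A_1)$.

We also use Freedman's (1975) inequality. Consider a martingale that starts at zero and has increments bounded by $b$. With probability at least $1-e^{-\xi}$, it stays below $\sqrt{2v\xi}+b\xi$ for as long as its predictable variation is at most $v$. Throughout, $\xi\ge1$.

**Lemma B.1.** *Let $X_1,\dots,X_n\in[0,b]$ be adapted. Let $a_t$ be their partial sums and $\bar a_t$ the partial sums of their conditional means. With probability at least $1-2ne^{-\xi}$, for all $t$,*
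$$|a_t-\bar a_t|\le C\big(\sqrt{b\xi\min\{a_t,\bar a_t\}}+b\xi\big).$$
*In particular, each of $a_t,\bar a_t$ is at most twice the other plus $Cb\xi$.*

*Proof.* The predictable variation is at most $b\bar a_t$. Apply Freedman's inequality with both signs and each $v\in\{b^2,\dots,nb^2\}$. This gives the bound with $\bar a_t$ under the root. That bound implies $\bar a_t\le2a_t+Cb\xi$, and the claim follows. ∎

The next proof follows the stopping argument of Dani et al. (2008) and Zhou et al. (2021).

**Lemma B.2.** *Let the matrices $0\prec A_1\preceq\dots\preceq A_n$ and the vectors $y_i$ be predictable. Let $\eta_i$ be martingale differences with $\|y_i\|_{A_i^{-1}}|\eta_i|\le b$. Put $W_t=\sum_{i\le t}\|y_i\|_{A_i^{-1}}^2\mathbb E[\eta_i^2\mid\mathcal F_{i-1}]$. With probability at least $1-2ne^{-\xi}$, for all $t$,*
$$\Big\|\sum_{i\le t}y_i\eta_i\Big\|_{A_t^{-1}}\le C\big(\sqrt{\xi W_t}+b\xi\big).$$

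*Proof.* Let $Y_t$ denote the sum. Since $A_t\succeq A_{t-1}$,
$$\|Y_t\|^2_{A_t^{-1}}\le\|Y_{t-1}\|^2_{A_{t-1}^{-1}}+2\eta_ty_t^\top A_t^{-1}Y_{t-1}+\eta_t^2\|y_t\|^2_{A_t^{-1}}.$$
Fix $v\in\{b^2,\dots,nb^2\}$ and put $\varrho=C_1(\sqrt{v\xi}+b\xi)$. Stop just after the norm first exceeds $\varrho$, or just before $W_t$ exceeds $v$.

The stopped cross terms form a martingale with increments at most $2\varrho b$ and variation at most $4\varrho^2v$. The square terms lie in $[0,b^2]$, and their conditional means sum to at most $v$. By Freedman's inequality, with probability at least $1-2e^{-\xi}$ the stopped squared norm is always at most
$$C\varrho(\sqrt{v\xi}+b\xi)+2v+Cb^2\xi .$$
For large $C_1$ this is less than $\varrho^2$. So the norm does not exceed $\varrho$ while $W_t\le v$. A union bound over $v$ finishes the proof. ∎

**Lemma B.3.** *In every segment, $\sum_t\|\phi(z_h^t)\|_{(\Lambda_h^t)^{-1}}\le d\iota$ for each $h$, and the agent plans at most $3dH\iota$ times. All functions $V_h^t$ belong to a deterministic class $\mathcal V$ that has a sup-norm $1/(MT)$-net of log-cardinality at most $cD$. The constant $c$ can be made arbitrarily small by the choice of $c_0$.*

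*Proof.* Let $s_t=\|\phi(z_h^t)\|_{(\Lambda_h^t)^{-1}}\le1$. Either $s_t\le1/T$, or $s_t=\omega_h^ts_t^2$. Since $\omega_h^t\le T$, we have $\log\det\Lambda_h\le d\log(1+T^2)$, and the elliptical potential lemma gives the first claim. The determinant rule triggers at most $dH\iota$ plannings. The rule on $\mathfrak m$ triggers at most $\tau M\iota/\nu=L\iota\le dH\iota$.

Thus $Q_h^t$ is the minimum of a constant in $[0,B]$ and at most $3dH\iota$ functions of the form $[\phi^\top w+\sum_{l=1}^{J+2}\|\phi\|_{\Gamma_l}]_+$. Here $\Gamma_l\succeq0$, and all parameters have norm at most $(2dHMT\iota)^C$. Since $|\|\phi\|_\Gamma-\|\phi\|_{\Gamma'}|\le\|\Gamma-\Gamma'\|^{1/2}$, discretizing the parameters gives log-cardinality at most $CJd^3H\iota\log(2dHMT\iota)\le cD$. ∎

**Lemma B.4 (Few drops under low-rank measures).** *Let $\lambda_1,\dots,\lambda_n$ be nonzero finite nonnegative measures whose span has dimension at most $\kappa$. Let $f_1\ge f_1'\ge f_2\ge\dots\ge f_n\ge f_n'$ take values in $[a,a']$, where $a>0$. Then*
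$$\prod_{i=1}^n\frac{\lambda_i(f_i)}{\lambda_i(f_i')}\le(a'/a)^\kappa.$$

*Proof.* Let $\mathcal C$ be the convex cone generated by the $\lambda_i$, and let $\mathcal K(f)=\{\lambda\in\mathcal C:\lambda(f)\le1\}$. This polytope has positive finite volume in the span of $\mathcal C$, and it grows as $f$ decreases.

The set $\mathcal K(f_i)$ is a pyramid with apex $0$ and base $F=\{\lambda\in\mathcal C:\lambda(f_i)=1\}$. The point $q=\lambda_i/\lambda_i(f_i')$ lies in $\mathcal K(f_i')$. So $\mathcal K(f_i')$ also contains the pyramid with apex $q$ and base $F$. This second pyramid lies on the other side of $F$, and its height is $q(f_i)-1$ times that of the first. Therefore
$$\operatorname{vol}\mathcal K(f_i')\ge q(f_i)\operatorname{vol}\mathcal K(f_i).$$
Multiply over $i$, and use $\mathcal K(f_i')\subseteq\mathcal K(f_{i+1})$ and $\mathcal K(f_n')\subseteq(a'/a)\mathcal K(f_1)$. ∎

**Lemma B.5.** *For $Z\succeq0$, the functions $A\mapsto\log\det(A+Z)-\log\det A$ and $A\mapsto-\log\det A$ are convex and nonincreasing on positive definite matrices.*

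*Proof.* Put $E=A^{-1}$ and $F=(A+Z)^{-1}\preceq E$. The first function has gradient $F-E\preceq0$. Its second derivative in a symmetric direction $Y$ is $\operatorname{tr}(EYEY)-\operatorname{tr}(FYFY)$. This is nonnegative because $\operatorname{tr}(FYFY)\le\operatorname{tr}(EYFY)\le\operatorname{tr}(EYEY)$. For the second function, take $F=0$. ∎

## C Proof of Theorems 1 and 2

We apply Lemmas B.1 and B.2 to a bounded number of kinds of sequences. For each kind we take a union bound over steps, agents, possible starting episodes of a segment and, where stated, a net. The sequences are defined whether or not the round is valid: we take positive parts where needed, and set a segment's terms to zero after it ends. The lemmas hold at all times simultaneously, so it does not matter how a segment ends.

All these bounds, and the two facts about random signals in the proof of Lemma C.5, hold together with probability at least $1-\delta$. We work on this event. When no net is involved, $C\xi\le\iota$.

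### C.1 Supporting Lemmas

**Lemma C.1 (Local optimism).** *In a valid round, for every episode $t$ of a segment and every $h$, pointwise,*
$$u_h[S^t]\le\zeta_h^t\le2\beta b_h+u_h[S^{t'}]+2\alpha_h^{t'}\|\phi\|_{(\Lambda_h^{t'})^{-1}} .$$

In particular, $V^t$ is a supersolution. Since $\pi^t$ is greedy, telescoping gives
$$\mathbb E_t(V_h^t-V_h^\star)(x_h^t)\le\mathbb E_t(V_h^t-V_h^{\pi^t})(x_h^t)=\mathbb E_t\sum_{l\ge h}\zeta_l^t(z_l^t)\le g_t. \tag{8}$$

**Lemma C.2 (One segment).** *Every segment of a valid round satisfies:*

- (a) $G\le7R$ and $\sum_{t,h}\zeta_h^t(z_h^t)\le4R$;
- (b) $\sum_t\sum_{h\ge h_0}(\zeta_h^t-u_h[S^t])(z_h^t)\le4\beta\tau+CR/\iota$;
- (c) $\sum_t\mathbb P_h(U_{h+1}-V_{h+1}^\star)(z_h^t)\le21R$ for each $h$;
- (d) $\sum_{t,h}\sigma_h^2(z_h^t)\le15\nu\tau$.

The next four lemmas assume that rounds $1,\dots,k$ are valid. Call a round *full* if it contains at least $M$ complete segments.

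**Lemma C.3.** *At most $\kappa\iota$ of these rounds contain an alarm.*

**Lemma C.4.** *At most $C\kappa J^3\iota$ of these rounds are full.*

**Lemma C.5.** *We have $k\le C\kappa J^3\iota$, and these rounds contain at most $M\kappa\iota^5$ segments.*

**Lemma C.6.** *Round $k+1$, if it exists, is valid.*

### C.2 Proof of the Theorems

Round 1 is valid. Indeed, $U^1$ is a supersolution, and (6) follows from $b_h=H\|\phi\|_2$ and the normalization of $\mu_h$. By Lemma C.6, all rounds are valid.

By optimism and (8), the conditional expected regret of an episode is at most $g_t$. Lemmas B.1, C.2(a) and C.5 then give
$$\mathrm{Regret}(T)\le14R\cdot M\kappa\iota^5+H\iota .$$
Since $RM\kappa=20Jd^{3/2}H\iota\nu$, we have
$$21R\cdot M\kappa\iota^5\le d^{3/2}H\iota^7\nu=\iota^7d\sqrt{H^3MT}+\iota^{18}Md^7H^5 . \tag{9}$$
This proves Theorem 1.

Each round costs at most two exchanges, so Lemma C.5 bounds their number. The statistics take $\mathcal O(Md^2H)$ scalars per round. A value function is described by the tuples $(v_h,\alpha_h,\Lambda_h,S_h)_{h\le H}$ from at most $3dH\iota$ plannings, which is $\mathcal O(d^3H^2\iota)$ scalars. At most $2M$ such descriptions are sent in each of the at most $\kappa\iota$ alarm rounds. All computations are matrix operations and evaluations of these functions at observed states. This proves Theorem 2. ∎

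### C.3 Proof of Supporting Lemmas

#### Proof of Lemma C.1

The reference $U$ is fixed before the segment starts. For a net point $\bar V$ of $\mathcal V$, put $f=\bar V-U_{h+1}$, so that $|f|\le B$. Apply Lemma B.2 with
$$y_i=\omega_h^i\phi(z_h^i),\qquad A_i=\Lambda_h^{i+1},\qquad \eta_i=f(x_{h+1}^i)-\mathbb P_hf(z_h^i),\qquad \xi=2cD .$$
The weights ensure $\|y_i\|_{A_i^{-1}}\le1$. So the variation is at most $\sum_i\mathbb P_h(f^2)(z_h^i)$, which by Lemma B.1 is at most $2\sum_if(x_{h+1}^i)^2+CB^2\xi$. Hence
$$\Big\|\sum_{i<t}y_i\eta_i\Big\|_{(\Lambda_h^t)^{-1}}\le C\Big(\xi\sum_{i<t}f(x_{h+1}^i)^2\Big)^{1/2}+CB\xi .$$
Changing $f$ by $1/(MT)$ changes the left side by at most $2$, and $(\sum f^2)^{1/2}$ by at most $1$. With a larger $C$, the bound therefore holds on all of $\mathcal V$.

Let $w_f=\theta_h+\int f\,\mathrm d\mu_h$. Then $v_h-w_f=\Lambda_h^{-1}(\sum_iy_i\eta_i-w_f)$ and $\|w_f\|_2\le2\sqrt dB$. For small $c$, every planning step therefore satisfies
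$$|\phi^\top v_h-r_h-\mathbb P_hf|\le\alpha_h\|\phi\|_{\Lambda_h^{-1}}.$$
Together with (6), this shows that the bracket in (3) exceeds $r_h+\mathbb P_hV_{h+1}+u_h[S]$ by an amount between $0$ and $2\beta b_h+2\alpha_h\|\phi\|_{\Lambda_h^{-1}}$. Applying this at time $t'$ gives the upper bound.

For the lower bound, note that $V_{h+1}^t$ and $u_h[S^t]$ are nonincreasing in $t$. So every bracket computed up to time $t$ is at least $r_h+\mathbb P_hV_{h+1}^t+u_h[S^t]$. The same holds for the initial constant, because $1+u_h\le B/H$. ∎

#### Proof of Lemma C.2

An alarm ends the round, so $\mathfrak a\le R+H$. By Lemma B.1, the numbers $a_t=\mathbb E_t[U_{h_0}-V_{h_0}^t]_+(x_{h_0}^t)$ sum to at most $3R$.

Since $U$ is a supersolution, $\mathbb E_t(U_h-V_h^{\pi^t})(x_h^t)$ is nonincreasing in $h$. With (8), this gives, for $h\ge h_0$,
$$\sum_t\mathbb E_t(U_h-V_h^\star)(x_h^t)\le\sum_t(a_t+g_t)\le3R+G. \tag{10}$$

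For $h\ge2$, let $Y_h^t=(V_h^t+U_h-2V_h^\star)(x_h^t)\in[0,2B]$. By (8), (10) and Lemma B.1, $\sum_tY_h^t\le4G+7R$. For $i<t$ we have $V^\star\le V^t\le V^i$, so $(V_h^t-U_h)^2(x_h^i)\le BY_h^i$. Every local radius in the segment thus satisfies
$$\alpha_h\le\sqrt{DB(4G+7R)}+DB .$$

The determinant rule gives $\Lambda_h^t\preceq2\Lambda_h^{t'}$. By Lemma B.3 and (4), the total local bonus satisfies
$$\Xi:=\sum_{t,h}2\alpha_h^{t'}\|\phi(z_h^t)\|_{(\Lambda_h^{t'})^{-1}}\le3dH\iota\Big(\sqrt{DB(4G+7R)}+DB\Big)\le\frac{C(G+R)}\iota .$$

*(a)* Lemma C.1 and (5) give
$$\sum_{t,h}\zeta_h^t(z_h^t)\le4\beta\tau+2R+\Xi\le3R+\Xi .$$
By Lemma B.1, $G\le6R+2\Xi+HB\iota\le6R+C(G+R)/\iota$. Hence $G\le7R$ and $\Xi\le CR/\iota$, which proves (a).

*(b)* The planning rule on $\mathfrak m$ gives $\operatorname{tr}(\Sigma_h^{-1}(S_h^t-S_h^{t'}))\le1/(M\iota)$. Thus $N_j(S_h^t-S_h^{t'})\preceq\Sigma_h/\iota$ for all $j$, and so $u_h[S^{t'}]\le(1+1/\iota)u_h[S^t]$. Lemma C.1 and (5) now bound the sum in (b) by $4\beta\tau+2R/\iota+\Xi$.

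*(c)* Combine (10), part (a) and Lemma B.1.

*(d)* We have $0\le\mathbb P_hU_{h+1}(z_h)\le U_h(x_h)\le H$. Under any policy, therefore,
$$\mathbb E\sum_h\mathbb V_hU_{h+1}(z_h)\le\mathbb E\sum_h\big[U_h(x_h)^2-(\mathbb P_hU_{h+1}(z_h))^2\big]\le2H\,\mathbb E\sum_h\big[U_h(x_h)-\mathbb P_hU_{h+1}(z_h)\big]\le2H^2 .$$
A segment has $n\le\lceil T/\kappa\rceil$ episodes, and $H^2n\le2\nu\tau$ by (4). By (5), (7) and Lemma B.1, the sum in (d) is at most $nH+4H^2n+H^3\iota+4\nu\tau\le15\nu\tau$. ∎

#### Proof of Lemma C.3

Consider the segment whose alarm is forwarded. Let $\lambda$ be its measure, and let $U$ and $U'$ be the old and new references. Put
$$f=U_{h_0}-V_{h_0}^\star+R/T,\qquad f'=U'_{h_0}-V_{h_0}^\star+R/T .$$
We have $U'\le\min\{U,V^t\}$ for every episode $t$ of the segment. So $\lambda(f')\le G+R\le8R$ by (8). Since $\mathfrak a\ge R$, Lemma B.1 gives $\lambda(f-f')\ge\sum_ta_t\ge R/3$. Thus $\lambda(f)/\lambda(f')\ge25/24$.

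These functions decrease from one alarm to the next and lie in $[R/T,(1+T)R/T]$. By Lemma B.4, there are at most $25\kappa\log(1+T)\le\kappa\iota$ alarm rounds. ∎

#### Proof of Lemma C.4

**Step 1: A potential with virtual data.** For tuples of matrices $A=(A_h)$ and $Z=(Z_h)$, define
$$\begin{gathered}
\Phi_j(A;Z)=\sum_{h\ge h_0}\log\frac{\det(A_h+N_jZ_h)}{\det A_h}\quad(1\le j\le J),\\
\Phi_{J+1}(A)=-\sum_{h\ge h_0}\log\det A_h,\qquad\Phi_0(A)=-\sum_{h<h_0}\log\det A_h,\qquad
\Psi=\tfrac12\Phi_0+\sum_{j=1}^{J+1}2^{-j}\Phi_j .
\end{gathered}$$
By Lemma B.5, each of these functions is convex and nonincreasing in $A$.

We now define tuples $Z^1=0,Z^2,\dots$, which are used only in the analysis. For round $l$, let
$$\Delta_l=\Psi(\Sigma^l;Z^l)-\Psi(\Sigma^{l+1};Z^l)\ge0 .$$
If the round is full, let $S^{(1)},\dots,S^{(M)}$ belong to its first $M$ complete segments. By convexity and monotonicity,
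$$\frac1M\sum_i\Psi(\Sigma^l+MS^{(i)};Z^l)\ge\Psi\Big(\Sigma^l+\sum_iS^{(i)};Z^l\Big)\ge\Psi(\Sigma^{l+1};Z^l).$$
So some complete segment satisfies
$$\Psi(\Sigma^l;Z^l)-\Psi(\Sigma^l+MS;Z^l)\le\Delta_l. \tag{11}$$
If the round is full and $\Delta_l\le10^{-5}/J$, we *record* the first such segment and set $Z^{l+1}=Z^l+S$. Otherwise $Z^{l+1}=Z^l$. Note that $Z^l$ is determined before round $l$ starts.

**Step 2: The scales telescope.** Fix a recorded segment and drop the index $l$. With sums over its episodes and over $h\ge h_0$, let
$$m_j=\sum\|\phi(z_h^t)\|_{(\Sigma_h+N_jS_h^t)^{-1}}\ \ (0\le j\le J),\qquad\tilde m_j=\sum\|\phi(z_h^t)\|_{(\Sigma_h+N_jZ_h)^{-1}}\ \ (1\le j\le J),$$
and set $\tilde m_{J+1}=0$. Let $m_0'$ be the analogue of $m_0$ over $h<h_0$. Let $\delta_j=\Phi_j(\Sigma)-\Phi_j(\Sigma+MS)$. We claim that
$$m_{j-1}-\tilde m_j\le16\tau\sqrt{2^{-j}\delta_j}\quad(1\le j\le J+1),\qquad m_0'\le16\tau\sqrt{\delta_0/2}. \tag{12}$$

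Take $j\le J$ and one sample with feature $\phi$ and variance proxy $\sigma^2$. Write
$$N=N_{j-1},\qquad A=\Sigma_h+NS_h^t,\qquad s=\|\phi\|_{A^{-1}},\qquad s'=\|\phi\|_{(A+N_jZ_h)^{-1}}\le s .$$
The sample contributes at most $s-s'$ to $m_{j-1}-\tilde m_j$. We have $Ns^2/\sigma^2\le MH/\nu\le1$. So adding $N\phi\phi^\top/\sigma^2$ to $A$ lowers $\Phi_j$ by
$$\log\frac{1+Ns^2/\sigma^2}{1+Ns'^2/\sigma^2}\ge\frac{N(s^2-s'^2)}{2\sigma^2}\ge\frac{N(s-s')^2}{2\sigma^2}.$$
These decreases sum to $\Phi_j(\Sigma)-\Phi_j(\Sigma+NS)\le\delta_j$. By Cauchy–Schwarz and Lemma C.2(d),
$$m_{j-1}-\tilde m_j\le\sqrt{30\nu\tau\delta_j/N_{j-1}}\le\sqrt{240\,\tau^22^{-j}\delta_j},$$
where we used $\nu/M=\tau/L$ and $2^J<4L$. The same computation with $s'=0$ handles $m_J$, using $N=N_J$, and $m_0'$, using $N=N_0$. This proves (12).

By (5), $N_0S_h\preceq\Sigma_h$. The segment is complete, so $m_0+m_0'\ge\tau/\sqrt2$. Using (11), (12) and Cauchy–Schwarz over the $J+2$ terms,
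$$\sum_{j=1}^J(\tilde m_j-m_j)=m_0-\sum_{j=1}^{J+1}(m_{j-1}-\tilde m_j)\ge\frac\tau{\sqrt2}-16\tau\sqrt{(J+2)\Delta}\ge0.6\,\tau .$$
By (2), this says that
$$\sum_t\sum_{h\ge h_0}\big(u_h[Z]-u_h[S^t]\big)(z_h^t)\ge0.6\,\gamma\tau. \tag{13}$$

**Step 3: Recording lowers the value of exploration.** Subtract Lemma C.2(b) from (13), and recall that $4\beta=0.2\gamma$. This gives
$$\sum_t\sum_{h\ge h_0}\big(u_h[Z]-\zeta_h^t\big)(z_h^t)\ge0.4\,\gamma\tau-CR/\iota .$$
The sums of $u_h[Z]$ and of $\zeta_h^t$ are each at most $4R$, with per-episode terms in $[0,HB]$. Both functions are determined before episode $t$. By Lemma B.1 and (4), passing to conditional expectations costs at most $CR/\iota$. Since $R=\gamma J\tau$ and $J/\iota$ is small,
$$\sum_t\mathbb E_t\sum_{h\ge h_0}\big(u_h[Z]-\zeta_h^t\big)(z_h^t)\ge\frac{\gamma\tau}4=\frac R{4J}. \tag{14}$$

Let $F$ and $F'$ be the optimal values at step $h_0$ in the true MDP with rewards $r+u[Z]$ and $r+u[Z+S]$, respectively. Evaluating the policy $\pi^t$ gives
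$$\mathbb E_tF(x_{h_0}^t)\ge\mathbb E_t\sum_{h\ge h_0}(r_h+u_h[Z])(z_h^t).$$
By Lemma C.1, $\zeta_h^t\ge u_h[S^t]\ge u_h[Z+S]$, so backward induction gives $F'\le V_{h_0}^t$. Hence
$$\mathbb E_tF'(x_{h_0}^t)\le\mathbb E_tV_{h_0}^t(x_{h_0}^t)=\mathbb E_t\sum_{h\ge h_0}(r_h+\zeta_h^t)(z_h^t).$$

Put $f=F-V_{h_0}^\star+R/T$ and $f'=F'-V_{h_0}^\star+R/T$, and let $\lambda$ be the measure of the segment. Then $\lambda(f-f')\ge R/(4J)$ by (14), and $\lambda(f')\le G+R\le8R$ by (8). Therefore
$$\lambda(f)/\lambda(f')\ge1+\frac1{32J}.$$
Both $\Sigma^l$ and $Z^l$ increase with $l$, so these functions decrease from one recorded segment to the next. They lie in $[R/T,(1+T)R/T]$, because $V_{h_0}^\star\le F'\le F\le B\le R$. By Lemma B.4, the number of recorded segments is at most $64J\kappa\log(1+T)\le J\kappa\iota$.

**Step 4: The remaining full rounds.** By (5), replacing $Z^l$ with $Z^l+S$ raises $\Psi(\Sigma^{l+1};\cdot)$ by at most
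$$\sum_{j=1}^J2^{-j}N_j\sum_h\operatorname{tr}\big((\Sigma_h^l)^{-1}S_h\big)\le J\,2^{-J}\,2L\le J .$$
The terms $\Phi_1,\dots,\Phi_J$ start at zero and are nonnegative. Since $\sigma^2\ge1$, each $\log\det\Sigma_h$ grows by at most $d\log(1+H^2MT)\le d\iota$ overall. So the other two terms of $\Psi$ decrease by at most $2^{-J-1}dH\iota+(h_0-1)d\iota\le2\kappa\iota$. Consequently,
$$\sum_{l\le k}\Delta_l\le2\kappa\iota+J\cdot J\kappa\iota .$$
Thus at most $3\cdot10^5J^3\kappa\iota$ rounds have $\Delta_l>10^{-5}/J$. Every other full round contains a recorded segment. ∎

#### Proof of Lemma C.5

Order the coin tosses in line 5 of Algorithm 2 by episode, and then by agent. Call a round *premature* if one of its first $M$ tosses produces a signal. Given the history at the start of a round, this has probability at most $1/8$. By Lemma B.1, at most $k/4+\iota$ of the first $k$ rounds are premature.

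At most $\kappa$ rounds end at $T$ or at a multiple of $\lceil T/\kappa\rceil$. Every other round contains an alarm, is premature, or is full. By Lemmas C.3 and C.4,
$$k\le\kappa+\kappa\iota+(k/4+\iota)+C\kappa J^3\iota .$$
Hence $k\le C\kappa J^3\iota\le\kappa\iota^4$.

By a union bound over the at most $T$ rounds, no round begins with $CM\log(2T/\delta)$ unsuccessful tosses. A round has at most $M$ further tosses after its first success, and at most $M$ incomplete segments. So it has at most $M\iota$ segments. ∎

#### Proof of Lemma C.6

By Lemma C.1, $U^{k+1}$ is a minimum of supersolutions, so it is a supersolution. It remains to prove (6).

Fix $h$ and drop the step indices. List the step-$h$ samples $(z_i,x_i')$ by episode and then by agent, and let $k(i)$ be the round of sample $i$. Sums below run over rounds $1,\dots,k$. By Lemmas C.2(c) and C.5 and by (9),
$$\mathcal E:=\sum_i\mathbb P(U^{k(i)}-V^\star)(z_i)\le d^{3/2}H\iota^7\nu,\qquad\text{and so}\qquad d\iota D\cdot H\mathcal E/\nu^2\le1. \tag{15}$$

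Let $y_i=\phi(z_i)/\sigma_i^2$ and $A_i=I/H^2+\sum_{l\le i}\phi(z_l)\phi(z_l)^\top/\sigma_l^2$. By (1), $\|y_i\|_{A_i^{-1}}\le1/\nu$. For a function $f$, define
$$\mathcal N(f)=\Big\|\sum_iy_i\big(f(x_i')-\mathbb Pf(z_i)\big)\Big\|_{(\Sigma^{k+1})^{-1}} .$$
Let $\chi(v)=v$ or $\chi(v)=v^2/(2H)$. Both maps are 1-Lipschitz from $[0,H]$ to $[0,H]$. We split $\chi(U^{k+1})$ into $\chi(V^\star)$ and a remainder.

*The fixed part.* By (7),
$$\mathbb V\chi(V^\star)(z_i)\le\mathbb VV^\star(z_i)\le2\sigma_i^2+2H\,\mathbb P(U^{k(i)}-V^\star)(z_i).$$
So the variation in Lemma B.2 is at most
$$2\sum_i\|\phi(z_i)/\sigma_i\|^2_{A_i^{-1}}+2H\mathcal E/\nu^2\le2d\iota+2 .$$
No net is needed, and we obtain $\mathcal N(\chi(V^\star))\le\beta/4$.

*The remainder.* By Lemma C.3, $U^{k+1}$ is the minimum of a fixed constant and at most $d\iota$ members of $\mathcal V$. The class of such functions has a $1/(MT)$-net of log-cardinality at most $d\iota D$. Apply Lemma B.2 with $\xi=2d\iota D$ and $b=2H/\nu$ to $\chi(\bar U)-\chi(V^\star)$, for every net point $\bar U$.

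Since $V^\star\le U^{k+1}\le U^{k(i)}$, the net point nearest to $U^{k+1}$ has variation at most $(2H\mathcal E+2)/\nu^2$. Passing from this point to $U^{k+1}$ changes $\mathcal N$ by at most $2/\nu$. By (15) and the choice of $\nu$,
$$\mathcal N\big(\chi(U^{k+1})-\chi(V^\star)\big)\le C .$$

Finally, the regularizer $I/H^2$ contributes a bias of at most $\|\int\chi(U^{k+1})\,\mathrm d\mu\|_2/H\le\sqrt d$ in the $\Sigma^{k+1}$-norm. The estimate of $\int\chi(U^{k+1})\,\mathrm d\mu$ therefore has error at most $\beta/4+C+\sqrt d\le\beta$ in that norm. Cauchy–Schwarz gives both inequalities in (6). ∎

## D Proof of Theorem 3

**The instances.** There are initial states $1,\dots,\kappa$, two absorbing states $\mathsf g$ and $\mathsf b$, and actions $a=\pm1$. Using orthonormal vectors in $\mathbb R^d$, let
$$\phi(i,a)=(e_0+ae_i)/\sqrt2,\qquad \phi(\mathsf g,a)=e_{\mathsf g},\qquad \phi(\mathsf b,a)=e_{\mathsf b}.$$
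For signs $s\in\{\pm1\}^\kappa$, put $\theta_h=e_{\mathsf g}$ and
$$\mu_h(\mathsf g)=\frac{e_0}{\sqrt2}+\sqrt2\,\epsilon\sum_is_ie_i+e_{\mathsf g},\qquad\mu_h(\mathsf b)=\frac{e_0}{\sqrt2}-\sqrt2\,\epsilon\sum_is_ie_i+e_{\mathsf b}.$$
Here $n=\lfloor T/\kappa\rfloor\ge\kappa$ and $\epsilon=c_1/\sqrt{n\log(2M)}$, for a small absolute constant $c_1$. Since $\kappa\epsilon^2\le1/4$, we have $\|\int f\,\mathrm d\mu_h\|_2\le2\|f\|_\infty\le\sqrt d\|f\|_\infty$.

Action $a$ in state $i$ leads to $\mathsf g$ with probability $\frac12+as_i\epsilon$. So the wrong action costs $2\epsilon(H-1)$. All agents start in state $i$ throughout the $i$-th block of $n$ episodes. We draw $s$ uniformly at random.

In block $i$, an episode reveals exactly one coin: $a$ if the next state is $\mathsf g$, and $-a$ otherwise. This coin has mean $2s_i\epsilon$ whichever action is played. Let $P_\pm$ denote the law of the block's coins when $s_i=\pm1$.

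**Product events.** Let $\eta=1/(1000M)$. By Hoeffding's inequality, for small $c_1$, the likelihood ratio of one agent's $n$ coins lies in $[1/2,2]$ with probability at least $1-\eta$ under either law.

Let $E$ be an event determined by one agent's coins, and let $p=P_+(E)$. Applying the ratio bound to $E$ and to its complement gives
$$P_-(E)\ge\max\{p/2,\,2p-1\}-\eta\ge p^4-\eta .$$
Now let $E$ be a product of such events over the $M$ agents. Multiplying the bounds, and using symmetry between the two signs,
$$P_\mp(E)\ge P_\pm(E)^4-10^{-3}. \tag{16}$$

**Silent blocks.** Let $E_i$ be the event that no exchange follows any episode of block $i$. By assumption, $\sum_i\Pr(E_i)\ge\kappa/2$.

Condition on the protocol's internal randomness, the other signs and the history before block $i$. The sign $s_i$ is still uniform. Let $p_i$ be the conditional probability of $E_i$.

As long as nobody requests an exchange, an agent's actions and requests depend only on its own coins, and the server's requests are fixed. So for each agent $m$, episode $t$ of the block and action $a$, the event $E_i\cap\{a_1^{m,t}=a\}$ is a product event. For some action $a$ and some sign, this event has probability at least $p_i/2$. By (16), under the sign for which $a$ is wrong, it has probability at least $(p_i/2)^4-10^{-3}$.

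Average over the conditioning and over the blocks. By Jensen's inequality, the expected fraction of wrong actions is at least $\frac12(4^{-4}-10^{-3})>10^{-3}$. The expected regret, averaged over $s$, is therefore at least
$$10^{-3}\cdot\kappa nM\cdot2\epsilon(H-1)\ge c\,HM\sqrt{\kappa T/\log(2M)} .$$
Some sign vector attains at least this average. ∎
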